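# Beyond One Half in Fixed-Price Marketing with Positive Network Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of a good with positive network externalities hands out some free copies and then posts a single price. Mirrokni, Roch and Sundararajan gave a 1/2-approximation for the resulting revenue maximization problem when influence is concave and the inherent valuations are independent with non-decreasing densities. They asked whether a monotone hazard rate would suffice. Under their assumptions we give a randomized 5/8-approximation. For concave influence and arbitrary valuation distributions we obtain the ratio 0.198, up to an arbitrarily small additive error. Both algorithms allow the edge weights to be dependent. With such weights, and assuming the Unique Games Conjecture, it is NP-hard to reach 3/4 for uniform valuations, or any constant above 1/4 for valuations with a monotone hazard rate.

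## 1 Introduction

A messaging service or a multiplayer game is worth more to a customer whose friends already use it. Its seller has two simple ways to start a wave of adoption: giving copies away and charging less. A free copy can be aimed at an influential customer, but earns nothing. A price cut cannot be aimed, but the customers it attracts still pay.

We study the problem of choosing the free copies and the price together, in the model of Mirrokni, Roch and Sundararajan [16]. They show that at each price the expected revenue is a non-negative submodular function of the set of free recipients. Unconstrained submodular maximization [4,7] then gives a 1/2-approximation, which to our knowledge is the best ratio known for this model. A better general-purpose subroutine cannot help, since 1/2 is optimal in the value oracle model [7]. We instead use the relation between the cascades at *different* prices.

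**Our Results.** All results concern the graph model with concave influence. The algorithms are randomized, and their guarantees hold in expectation.

- If the inherent valuations are independent with non-decreasing densities, as in [16], we give a **5/8-approximation** (Theorem 1). The main observation is that a price cut creates random initial adopters at no cost in free copies.
- For **arbitrary distributions**, where submodularity fails, we obtain revenue at least $0.198\,\mathrm{OPT}-\epsilon$ (Theorem 2). The earlier ratio is 1/8; it is sketched in [16] for deterministic values, and that argument carries over to random ones. We replace submodularity by the edge-isoperimetric inequality of the cube, applied at half the price.
- Assume the Unique Games Conjecture and allow dependent edge weights. Then the ratio 0.749 is NP-hard for uniform valuations, and $1/4+\epsilon$ is NP-hard for valuations with a monotone hazard rate (Theorem 3).

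The proof in [16] conditions on the edge weights, so it also allows them to be dependent. In that generality, and under the conjecture, Theorem 3 answers the question of [16, Remark 1] negatively. The best polynomial-time ratio for monotone hazard rates with bounded densities then lies between 0.198 and 1/4. We do not determine either optimal ratio exactly, and our hardness results do not cover independent edge weights.

**More Related Work.** Free samples followed by buyer-specific prices were studied by Hartline, Mirrokni and Sundararajan [12]. In an additive version of that model, Fotakis and Siminelakis [9] gain by pricing below the myopic optimum. Lu and Lakshmanan [15] add individual prices to the linear threshold model of Kempe, Kleinberg and Tardos [13]. At a fixed price our objective is a monotone submodular function minus a modular one. Guarantees for that class, such as [11], discount only the first term and so give no constant ratio for the difference.

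Several of our tools are borrowed. Lemma 3 adapts the Poisson-clock argument of Calinescu, Chekuri, Pál and Vondrák [5]. Following an averaged gradient is the non-oblivious method of Filmus and Ward [8], in the continuous form of [19,21], and we analyze it with Zinkevich's regret bound [22]. Nonlinear rounding was used for the related spanning star forest problem in [6]. Halving the price and seeding a random half of the buyers is the 1/8-approximation of [16]. Seeding along a random order [1] is another option for non-submodular cascades, but it needs the realized thresholds. Our hardness proof rests on pairwise independence [2,3,20].

## 2 Model

A seller offers a good with no production cost to a set $V$ of $n$ buyers. Prices are normalized to lie in $[0,1]$.

**Externality Model.** When the buyers in $S\subseteq V\setminus\{i\}$ own the good, buyer $i$ values it at
$$v_i(S)=\omega_i+f_i\Big(\sum_{j\in S}w_{ij}\Big).$$
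Here $f_i$ is concave and non-decreasing with $f_i(0)=0$. The inherent valuations $\omega_i\in[0,1]$ and the weights $w_{ij}\ge0$ are random. Capping $v_i$ at 1 would change no purchase decision. The seller does not see $(\omega,w)$, but can sample from its distribution and evaluate the $f_i$ in polynomial time. The weights may have any joint distribution.

Theorem 1 uses the following condition. It includes the uniform distribution and all distributions allowed in [16, Remark 1].

> **(D)** The $\omega_i$ are independent of one another and of $w$, and each has a non-decreasing density on $(0,1)$.

Under (D), the distribution function $G_i$ of $\omega_i$ is continuous and convex on $(-\infty,1]$, with $G_i(0)=0$.

**Fixed-Price Marketing.** A strategy consists of a set $A$ of *seeds*, who get the good for free, and a price $p$. Any other buyer purchases as soon as her value reaches $p$. The final set of owners, $\mathrm{cl}_p(A)$, is the least set $C\supseteq A$ such that $v_i(C)<p$ for all $i\notin C$. It grows when $A$ grows or $p$ falls. Put
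$$h_p^i(A)=\mathbb P\big[i\in \mathrm{cl}_p(A\setminus\{i\})\big],\qquad Y_p(A)=p\sum_{i\notin A}h^i_p(A).$$
Thus $Y_p(A)$ is the expected revenue, and $h_p^i(A)$ does not depend on whether $i\in A$. Let OPT be the supremum of $Y_p(A)$ over all strategies. We write $\mathbf 1_A$ for the indicator vector of $A$, and $\mathbf 1_i$ for $\mathbf 1_{\{i\}}$.

## 3 Approximation Algorithm

The algorithm guesses the optimal price $p$ and maintains a fractional seed set $x\in[0,1]^V$. To each $x$ we attach a random strategy and a direction. Whenever the strategy earns too little, the direction points toward the optimal seed set.

**Directions.** Fix a price $p'$ and a number $u\in\{1,1/2\}$. Given $x$ and $t\ge0$, let $R_t$ contain each buyer $j$ independently with probability $1-ue^{-tx_j}$. Define
$$\varphi_i(t)=\mathbb E\,h^i_{p'}(R_t),\qquad c_{ij}(t)=\mathbb E\big[h^i_{p'}(R_t\cup\{j\})-h^i_{p'}(R_t)\big]\ge0 .$$
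Write $c_i=(c_{ij})_{j\in V}$, $s_i=1-x_i$ and $\bar s_i=\max\{s_i,1/10\}$. For $\kappa>0$ let
$$d^{i,\kappa}=\int_0^\kappa e^{-s_i(\kappa-t)}\big(c_i(t)-\varphi_i(t)\mathbf 1_i\big)\,dt. \tag{1}$$
This vector has an unbiased estimator with entries in $[-\kappa,\kappa]$. To get it, draw $t$ uniformly from $[0,\kappa]$, draw $R_t$ and $(\omega,w)$, replace the probabilities in the integrand by indicators, and multiply by $\kappa$.

**A 5/8-Approximation Algorithm.** In this section take $p'=p$ and $u=1$. Set
$$(\lambda_1,\theta_1,\kappa_1)=\big(\tfrac27,1,2\big),\qquad(\lambda_2,\theta_2,\kappa_2)=\big(\tfrac57,\tfrac23,\tfrac65\big),\qquad m_k(a)=\min\{\theta_k,e^{-\kappa_ka}\}.$$
The *rounding* of $x$ picks $k\in\{1,2\}$ with probability $\lambda_k$. It posts the price $\theta_kp$ and seeds each $j$ independently with probability $1-m_k(x_j)/\theta_k$. Let $\rho_p(x)$ be its expected revenue. The direction at $x$ is
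$$D_p(x)=p\sum_{i\in V}\sum_{k=1}^2\lambda_km_k(x_i)\Big(\theta_k\,d^{i,\kappa_k}-\frac{1-\theta_k}{\bar s_i}\,\mathbf 1_i\Big).$$
It has an unbiased estimator whose entries are at most $2n+10\le12n$ in absolute value.

Given $\epsilon\in(0,1)$, let $T=\lceil(48n^2/\epsilon)^2\rceil$ and $\eta=1/(12n\sqrt T)$.

1. For each multiple $p$ of $\epsilon/(4n)$ in $[0,1]$, start from $x^1=0$ and repeat for $\tau=1,\dots,T$:
   - Round $x^\tau$ and record the resulting strategy.
   - Draw a fresh estimate $\hat D^\tau$ of $D_p(x^\tau)$. Obtain $x^{\tau+1}$ by clipping each coordinate of $x^\tau+\eta\hat D^\tau$ to $[0,1]$.
2. Estimate the revenue of every recorded strategy by simulation, and return one with the highest estimate.

**Theorem 1 (Approximation).** *In the graph model with concave influence, under condition (D), the algorithm with $\epsilon=10^{-4}$ runs in polynomial time and returns a fixed-price strategy with expected revenue at least $\frac58\mathrm{OPT}$.*

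*Remark 1.* The densities need not be bounded, positive or differentiable. The proof also applies when the terms $f_i(\sum_{j\in S}w_{ij})$ are replaced by random monotone submodular functions that vanish on $\emptyset$ and are independent of $\omega$.

*Proof.* We use two propositions.

**Proposition 1 (Revenue or Progress).** *Assume (D) and let $\alpha=0.6255$. For all $p\in[0,1]$, $O\subseteq V$ and $x\in[0,1]^V$,*
$$\rho_p(x)+\langle D_p(x),\mathbf 1_O-x\rangle\ \ge\ \alpha\,Y_p(O). \tag{2}$$

**Proposition 2 (Ascent).** *Consider any rounding and direction that satisfy (2) for all $p,O,x$, with some $\alpha\in[0,1]$. Suppose that the rounding, and an unbiased estimator of the direction with entries in $[-12n,12n]$, can be sampled in polynomial time. Then Steps 1 and 2 take time $\mathrm{poly}(n,1/\epsilon)$ and give expected revenue at least $\alpha\,\mathrm{OPT}-\epsilon$.*

Convexity gives $G_i(1/2)\le1/2$, so $\mathrm{OPT}\ge Y_{1/2}(\emptyset)\ge n/4$. Hence $\epsilon\le0.0004\,\mathrm{OPT}$, and the theorem follows from the propositions. ∎

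*Proof (of Proposition 1).* Fix $p$, $O$ and $x$. Put $\beta_i=h^i_p(O)$ for $i\notin O$ and $\beta_i=0$ for $i\in O$, so that $Y_p(O)=p\sum_i\beta_i$. We need four lemmas. The first is [16, Lemma 1]; we include the argument to show that no smoothness is needed.

**Lemma 1.** *Under (D), each $h^i_p$ is monotone and submodular.*

*Proof.* In the general threshold model, node $j$ becomes active once a function $a_j$ of the active set reaches an independent uniform threshold in $[0,1]$. Suppose every $a_j$ is monotone and submodular with $a_j(\emptyset)=0$. Mossel and Roch [17, Theorem 1] prove that the expectation of any non-negative monotone submodular function of the final active set is then monotone and submodular in the initial set.

Condition on $w$ and on $Z_0=\{j:\omega_j\ge p\}$. For $j\notin Z_0$ and $y\ge0$, the conditional probability that $\omega_j+y\ge p$ is $1-G_j(p-y)/G_j(p)$. This is concave and non-decreasing in $y$, and vanishes at 0. Substituting $y=f_j(\sum_{l\in S}w_{jl})$ gives a function $a_j$ of the required kind. Take $a_j=0$ for $j\in Z_0$.

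Our cascade is now the threshold process started from $(A\setminus\{i\})\cup Z_0$. Apply the cited theorem to the indicator that the final set contains $i$, and average over $w$ and $Z_0$. ∎

**Lemma 2.** *Assume (D). Let $0<\theta\le1$, and let $Z$ contain each buyer independently with probability $1-\theta$. Then for all $A$ and $i$,*
$$h^i_{\theta p}(A)\ge1-\theta+\theta\,\mathbb E\,h^i_p(A\cup Z).$$

*Proof.* At price $p$, buyer $j$ purchases when the influence on her reaches the threshold $(p-\omega_j)^+$. For $y\ge0$, monotonicity and convexity of $G_j$ give
$$\mathbb P[(\theta p-\omega_j)^+>y]=G_j(\theta p-y)\le G_j(\theta(p-y))\le\theta\,G_j(p-y).$$
So her threshold at price $\theta p$ is stochastically at most $\mathbb 1[j\notin Z]\,(p-\omega_j)^+$. Thresholds are independent across buyers and independent of $w$, so we can couple them to make all these inequalities hold at once.

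Lower thresholds enlarge the cascade, and a buyer with threshold zero always purchases. Therefore
$$h^i_{\theta p}(A)\ge\mathbb P\big[i\in\mathrm{cl}_p((A\setminus\{i\})\cup Z)\big].$$
Conditioning on whether $i\in Z$ gives the claim. ∎

The next lemma holds for any $p'$ and $u$, and does not use (D). Quotients by $s_i$ are read as limits when $s_i=0$.

**Lemma 3.** *Suppose that*
$$\varphi_i(t)+\sum_{j\in O}c_{ij}(t)\ge\beta_i\qquad\text{for all }i\notin O\text{ and }t\ge0. \tag{3}$$
*Then for every $i\in V$,*
$$\varphi_i(\kappa)+\langle d^{i,\kappa},\mathbf 1_O-x\rangle\ \ge\ e^{-\kappa s_i}\varphi_i(0)+\beta_i\,\frac{1-e^{-\kappa s_i}}{s_i}.$$

*Proof.* The function $\varphi_i$ is multilinear in the probabilities $z_j=1-ue^{-tx_j}$. Since $z_j'=x_j(1-z_j)$ and $c_{ij}=(1-z_j)\,\partial\varphi_i/\partial z_j$, we have $\varphi_i'=\langle c_i,x\rangle$. Hence
$$\langle c_i-\varphi_i\mathbf 1_i,\mathbf 1_O-x\rangle=\Big(\mathbb 1[i\notin O]\,\varphi_i+\sum_{j\in O}c_{ij}\Big)-\big(\varphi_i'+s_i\varphi_i\big).$$
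The first bracket is at least $\beta_i$, by (3) if $i\notin O$ and by non-negativity if $i\in O$. Multiply by $e^{-s_i(\kappa-t)}$ and integrate over $[0,\kappa]$. The second bracket integrates to $\varphi_i(\kappa)-e^{-\kappa s_i}\varphi_i(0)$. ∎

**Lemma 4.** *For $a\in[0,1]$, $s=1-a$ and $\bar s=\max\{s,1/10\}$,*
$$\Gamma(a):=\sum_{k=1}^2\lambda_km_k(a)\Big(\frac{1-\theta_k}{\bar s}+\theta_k\frac{1-e^{-\kappa_ks}}{s}\Big)\ge0.6255 .$$

*Proof.* If $s<1/10$, the first fraction for $k=2$ alone contributes at least $\frac57e^{-6/5}\cdot\frac{10}3>0.71$.

Otherwise $\bar s=s$. Let $a_0=\frac56\ln\frac32\in(0.33,0.34)$. Then $s(\Gamma(a)-\alpha)$ equals $\Psi_1(a)$ for $a\le a_0$ and $\Psi_2(a)$ for $a\ge a_0$, where
$$\Psi_1(a)=\tfrac27(e^{-2a}-e^{-2})+\tfrac{10}{21}-\tfrac{20}{63}e^{-6(1-a)/5}-\alpha(1-a),$$
$$\Psi_2(a)=\tfrac27(e^{-2a}-e^{-2})+\tfrac57e^{-6a/5}-\tfrac{10}{21}e^{-6/5}-\alpha(1-a).$$
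On $[0,0.34]$ we have $\Psi_1''\ge\frac87e^{-0.68}-\frac{16}{35}e^{-0.792}>\frac13$. On $[0,1]$ we have $\Psi_2''\ge\frac87e^{-2}+\frac{36}{35}e^{-6/5}>\frac13$. To within $10^{-5}$,
$$\Psi_1(0.06)=0.00020,\quad\Psi_1'(0.06)=-0.00462,\quad\Psi_2(0.56)=0.00069,\quad\Psi_2'(0.56)=0.00132.$$
If $\Psi''\ge\frac13$ on an interval containing $b$, then $\Psi\ge\Psi(b)-\frac32\Psi'(b)^2$ on that interval. This bound is positive in both cases. ∎

We can now prove (2). By Lemma 1, every set $R$ satisfies
$$h^i_p(O)\le h^i_p(R)+\sum_{j\in O}\big(h^i_p(R\cup\{j\})-h^i_p(R)\big).$$
Averaging over $R=R_t$ gives (3).

Let $A$ be the seed set in branch $k$ of the rounding, and let $Z$ be as in Lemma 2 with $\theta=\theta_k$. Each buyer $j$ lies outside $A\cup Z$ independently, with probability $m_k(x_j)\le e^{-\kappa_kx_j}$. So $A\cup Z$ stochastically contains $R_{\kappa_k}$. Also, the price times $\mathbb P[i\notin A]$ equals $p\,m_k(x_i)$. Lemma 2 therefore gives
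$$\rho_p(x)\ge p\sum_i\sum_k\lambda_km_k(x_i)\big(1-\theta_k+\theta_k\varphi_i(\kappa_k)\big). \tag{4}$$
Since $\langle\mathbf 1_i,\mathbf 1_O-x\rangle=s_i-\mathbb 1[i\notin O]$ and $s_i\le\bar s_i$, we also have
$$1-\frac{\langle\mathbf 1_i,\mathbf 1_O-x\rangle}{\bar s_i}\ge\frac{\mathbb 1[i\notin O]}{\bar s_i}. \tag{5}$$
Add $\langle D_p(x),\mathbf 1_O-x\rangle$ to both sides of (4). Apply Lemma 3 to the terms with coefficient $\theta_k$. Apply (5) and $\mathbb 1[i\notin O]\ge\beta_i$ to those with coefficient $1-\theta_k$. With Lemma 4, this yields
$$\rho_p(x)+\langle D_p(x),\mathbf 1_O-x\rangle\ge p\sum_i\beta_i\Gamma(x_i)\ge\alpha Y_p(O).\qquad∎$$

*Proof (of Proposition 2).* Rounding a price down to the grid loses no buyers. So some grid price $p$ and some set $O$ satisfy $Y_p(O)\ge\mathrm{OPT}-\epsilon/4$. Consider the run for this $p$. Clipping does not increase the distance to $\mathbf 1_O$, so
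$$\|x^{\tau+1}-\mathbf 1_O\|^2\le\|x^\tau-\mathbf 1_O\|^2-2\eta\langle\hat D^\tau,\mathbf 1_O-x^\tau\rangle+144\eta^2n^3 .$$
Summing over $\tau$ and taking expectations gives
$$\frac1T\sum_\tau\mathbb E\langle D_p(x^\tau),\mathbf 1_O-x^\tau\rangle\le\frac n{2\eta T}+72\eta n^3=\frac{12n^2}{\sqrt T}\le\frac\epsilon4 .$$
By (2), the strategies recorded in this run have expected average revenue at least $\alpha\,\mathrm{OPT}-\epsilon/2$.

Revenues lie in $[0,n]$. By Hoeffding's inequality, $\mathrm{poly}(n,1/\epsilon)$ simulations make all estimates in Step 2 accurate to within $\epsilon/8$, except with probability $\epsilon/(4n)$. Step 2 thus loses at most $\epsilon/2$ in expectation. ∎

## 4 Arbitrary Valuation Distributions

Without (D), Lemmas 1 and 2 can both fail. However, submodularity was used only to obtain (3). We show that (3) holds for every distribution once the price is halved and every buyer is seeded with probability at least 1/2.

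Take $p'=p/2$ and $u=1/2$ in (1). The rounding of $x$ now seeds $R_1$ and posts the price $p/2$. Its revenue and the new direction are
$$\rho_p(x)=\frac p4\sum_ie^{-x_i}\varphi_i(1),\qquad D_p(x)=\frac p4\sum_ie^{-x_i}\Big(d^{i,1}-\frac{e^{-s_i}\varphi_i(0)}{\bar s_i}\,\mathbf 1_i\Big).$$
Estimating $\varphi_i(0)$ by one simulation gives an unbiased estimator of $D_p(x)$ with entries at most $(n+10)/4$ in absolute value. Steps 1 and 2 are unchanged.

**Theorem 2 (Arbitrary Distributions).** *In the graph model with concave influence, for any joint distribution of $(\omega,w)$, this algorithm runs in time $\mathrm{poly}(n,1/\epsilon)$ and gives expected revenue at least $0.1981\,\mathrm{OPT}-\epsilon$.*

*Remark 2.* If the $\omega_i$ have densities bounded by a constant $\bar g$, the price $1/(2\bar g)$ shows that $\mathrm{OPT}\ge n/(4\bar g)$. Taking $\epsilon=10^{-4}/(4\bar g)$ then gives a 0.198-approximation with no additive error. The proof of Theorem 2 uses only that the $v_i$ are non-negative, monotone and subadditive.

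*Proof.* Fix $p$, $O$ and $x$. Define $\beta_i$ as before, at the full price $p$.

**Proposition 3 (Pivotal Seeds).** *With $p'=p/2$ and $u=1/2$, inequality (3) holds, and $\varphi_i(0)\ge\beta_i/2$ for all $i$.*

Lemma 3, inequality (5) and Proposition 3 give
$$\rho_p(x)+\langle D_p(x),\mathbf 1_O-x\rangle\ge\frac p{4e}\sum_i\beta_i\Big(\frac1{2\bar s_i}+\frac{e^{s_i}-1}{s_i}\Big).$$
If $s_i<1/10$, the bracket exceeds 5. Otherwise it equals $(e^{s_i}-\frac12)/s_i$. This is at least $b=2.155$, because $\min_s(e^s-bs)=b(1-\ln b)>\frac12$. So (2) holds with $\alpha=2.155/(4e)>0.1981$, and Proposition 2 applies. ∎

*Proof (of Proposition 3).* We start with a deterministic fact.

**Lemma 5.** *For every realization of $(\omega,w)$ and all sets $A_1,A_2$,*
$$\mathrm{cl}_p(A_1\cup A_2)\subseteq\mathrm{cl}_{p/2}(A_1)\cup\mathrm{cl}_{p/2}(A_2).$$

*Proof.* Call the two sets on the right $C_1$ and $C_2$. Their union contains $A_1\cup A_2$. Concavity and $f_i(0)=0$ make $f_i$ subadditive, and $\omega_i\ge0$. So every $i\notin C_1\cup C_2$ has $v_i(C_1\cup C_2)\le v_i(C_1)+v_i(C_2)<p$. ∎

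Fix $i\notin O$, $t\ge0$, and a realization in which $i\in\mathrm{cl}_p(O)$. Let $\chi(S)=\mathbb 1[i\in\mathrm{cl}_{p/2}(S\setminus\{i\})]$, a monotone function of $S$.

Each $j$ belongs to $R_t$ with some probability $z_j\ge1/2$. Generate $R_t$ by first *forcing* each $j$ into it with probability $2z_j-1$, and then tossing a fair coin for every unforced buyer. Condition on $R_t\setminus O$ and on the set $W$ of unforced members of $O$. Then $R_t=B\cup U$, where $B\supseteq O\setminus W$ is fixed and $U$ is a uniformly random subset of $W$.

The sets $B\cup U$ and $B\cup(W\setminus U)$ together cover $O$. By Lemma 5, $\chi$ equals 1 on at least one of them. Hence the family
$$\mathcal F=\{U\subseteq W:\chi(B\cup U)=0\}$$
contains at most half of the cube $2^W$. In particular, $\mathbb E\chi(R_t)\ge1/2$.

The edge-isoperimetric inequality [10] says that at least $|\mathcal F|\log_2(2^{|W|}/|\mathcal F|)$ edges of the cube leave a non-empty family $\mathcal F$. So at least $|\mathcal F|$ edges leave ours. By monotonicity, each goes from some $U\in\mathcal F$ to $U\cup\{j\}$ with $j\in W\subseteq O$. Dividing by $2^{|W|}$ and removing the conditioning, we obtain
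$$\mathbb E\sum_{j\in O}\big(\chi(R_t\cup\{j\})-\chi(R_t)\big)\ge1-\mathbb E\chi(R_t).$$

Finally, average over $(\omega,w)$. The realizations with $i\in\mathrm{cl}_p(O)$ have probability $\beta_i$, and the others contribute non-negatively to $\varphi_i$ and $c_{ij}$. Both claims follow. ∎

## 5 Hardness of Approximation

In this section we assume Khot's Unique Games Conjecture [14]. A proof has been announced in [18]; we keep the conjecture as a hypothesis.

**Theorem 3 (Hardness).** *Assume the Unique Games Conjecture. Consider instances with $f_i(y)=\min\{y,1\}$, with possibly dependent weights given by a polynomial-time sampler, and with i.i.d. inherent valuations independent of the weights. It is NP-hard to approximate OPT within a factor of*

*(a) $0.749$, when the valuations are uniform on $[0,1]$;*

*(b) $1/4+\epsilon$, for any fixed $\epsilon>0$, when the valuations follow a suitable distribution on $[0,1]$ that depends only on $\epsilon$, has a monotone hazard rate, and has a positive, smooth, bounded density.*

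*Proof.* Identify $\{0,1\}^k$ with the subsets of $\{1,\dots,k\}$, and let $\pi_q$ be the law of $k$ independent bits with mean $q$. Given a list of $k$-tuples of distinct Boolean variables, the *pattern distribution* of an assignment is the law of its values on a uniformly random tuple from the list. Distances are in total variation. We use the following form of the hardness results in [2,3,20], derived at the end of the section.

**Proposition 4 (Hidden Patterns).** *Assume the Unique Games Conjecture. Let $\mu$ be a pairwise independent, non-product distribution on $\{0,1\}^k$ with equal marginals, and let $\gamma>0$. It is NP-hard to distinguish the following kinds of lists.*

- *Yes: some assignment has pattern distribution within $\gamma$ of $\mu$.*
- *No: every assignment has pattern distribution within $\gamma$ of a mixture of the $\pi_q$.*

**The Reduction.** A *gadget* is a fixed weighted network on $k$ positions, possibly with one extra buyer who influences nobody. Given a list of $M$ tuples, create for each variable a *cloud* with as many buyers as the variable has occurrences. If the gadget has an extra buyer, create one for each tuple.

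To sample the weights, match each cloud to the occurrences of its variable by an independent uniformly random bijection. This fills every tuple with $k$ buyers. Place a copy of the gadget on each tuple, and set all other weights to zero.

Seeding an extra buyer never helps, so we consider only seed sets inside the clouds. Let $y_p(S)\in[0,k+1]$ be the expected revenue of one gadget when the positions in $S$ are seeded.

Suppose $A$ contains a fraction $x_v$ of the cloud of each variable $v$. The variables in a tuple are distinct, so its positions are seeded independently with the corresponding probabilities $x_v$. Hence $Y_p(A)=M\,\mathbb E_\nu y_p$, where $\nu$ is the average pattern distribution of a random assignment with independent bits of means $x_v$. It follows that
$$\text{Yes: }\ \frac{\mathrm{OPT}}M\ge\mathbb E_\mu y_1-(k+1)\gamma,\qquad\text{No: }\ \frac{\mathrm{OPT}}M\le\sup_{p,q}\mathbb E_{\pi_q}y_p+(k+1)\gamma .$$
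Since $\gamma$ is arbitrary, it remains to choose gadgets for which $\sup_{p,q}\mathbb E_{\pi_q}y_p\big/\mathbb E_\mu y_1$ is small.

**Uniform Valuations.** Take $k=5$ and one extra buyer. Each position influences the other four positions and the extra buyer with weight 1. Let $\mu$ be the full set with probability $1/16$, and a uniformly random singleton otherwise. Its marginals are $1/4$ and its pair probabilities are $1/16$, so it is pairwise independent. One seed makes all unseeded buyers purchase at price 1, so $\mathbb E_\mu y_1=6-\frac54=4.75$.

Under $\pi_q$ at price $p$, a position is neither seeded nor willing to buy unaided with probability $r=p(1-q)\le p$. Hence
$$\mathbb E_{\pi_q}y_p=5r(1-pr^4)+p(1-pr^5)=p+5r-(5p+p^2)r^5 .$$
For $p\le2/3$ this increases in $r\in[0,p]$. It is thus at most $6p-5p^6-p^7$, which increases on $[0,2/3]$ and stays below 3.51.

For $p\ge2/3$, maximizing over all $r\ge0$ gives the bound $p+4p^{-1/4}(5+p)^{-1/4}$. This is convex in $p$, since its second term is log-convex. It is below 3.536 at $p=2/3$ and below 3.556 at $p=1$. As $3.556/4.75<0.749$, part (a) follows.

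**Monotone Hazard Rate.** Fix $\delta\in(0,1)$ and a prime $m$ so large that $m^{-1}+m^{-2}\le\delta$ and $m^2e^{-2\delta^2m}\le\delta$. The gadget has $k=m^3$ positions, arranged in a cycle of $m^2$ layers of size $m$. Each position receives weight $1/m$ from every position of the preceding layer.

The valuations have density proportional to $e^{-\lambda y}$ on $[0,1]$. The hazard rate $\lambda/(1-e^{-\lambda(1-y)})$ is increasing. Choose $\lambda$ so large that $k\,\mathbb P[\omega_i>\delta]\le\delta$.

Index the layers by $r\in\mathbb F_{m^2}$ and the positions within a layer by $t\in\mathbb F_m$. Identify $\mathbb F_{m^2}$ with $\mathbb F_m^2$ as a vector space. To sample $\mu$, choose $\xi,\zeta\in\mathbb F_{m^2}$ independently and uniformly, write $\xi+\zeta r=(a_r,b_r)$, and seed $(r,t)$ when $a_r+b_rt=0$.

The values $a_r+b_rt$ are uniform and pairwise independent. So $\mu$ is pairwise independent with marginals $1/m$. It is not a product distribution, since its support has at most $m^4<2^k$ points. If $\zeta\ne0$, some layer has $(a_r,b_r)=(0,0)$ and is entirely seeded. The cascade then goes around the whole cycle at price 1. Therefore
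$$\mathbb E_\mu y_1\ge k(1-m^{-2}-m^{-1})\ge(1-\delta)k.$$

Now consider $\pi_q$ and a price $p$. If $p<q+2\delta$, the expected revenue is at most $(q+2\delta)(1-q)k\le(\frac14+2\delta)k$.

Suppose instead that $p\ge q+2\delta$. By Hoeffding's inequality and the choice of $\lambda$, with probability at least $1-2\delta$ every layer has fewer than $(q+\delta)m$ seeds and every $\omega_i\le\delta$. In that event nobody makes a first purchase. So the expected revenue is at most $2\delta k$.

The ratio is thus at most $(\frac14+2\delta)/(1-\delta)$. Taking $\delta$ small proves (b). ∎

*Proof (of Proposition 4).* We use Raghavendra's theorem [20]. Fix a payoff $Q:\{0,1\}^K\to[0,1]$, and consider maximizing its average over a weighted list of $K$-tuples of distinct variables. The basic semidefinite relaxation assigns a local distribution to each tuple and a vector to each variable–value pair. The inner products must match the one- and two-variable marginals of the local distributions. Suppose some instance has relaxation value at least $c$ and optimum at most $s$. The theorem states that, under the conjecture, for every $\sigma>0$ it is NP-hard to distinguish optimum at least $c-\sigma$ from optimum at most $s+\sigma$.

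Choose $0<\sigma\le\gamma/6$ so that $\mu$ is at distance more than $2\sigma$ from every $\pi_q$. Let $K=kL$, and read a $K$-bit string as $L$ patterns of $k$ bits. Set $Q=1$ if their empirical distribution is within $\sigma$ of $\mu$, $Q=0$ if it is within $\sigma$ of some $\pi_q$, and $Q=1/2$ otherwise.

Consider the instance consisting of all $K$-tuples of distinct variables out of $N$. Give every tuple the local distribution $\mu^{\otimes L}$. Its pair marginals are those of i.i.d. bits. So the indicators of the values of $N$ such bits, viewed as vectors in $L^2$, complete a feasible solution. For large $L$ its value is at least $1-\sigma$.

An actual assignment with a fraction $q$ of ones induces a distribution within $K^2/N$ of $\pi_q^{\otimes L}$. For large $L$ and then large $N$, its value is at most $\sigma$, uniformly in $q$.

It is therefore NP-hard to distinguish optimum at least $1-2\sigma$ from optimum at most $2\sigma$. In the first case, some assignment has $Q=1$ on all but $4\sigma$ of the weight. In the second, every assignment has $Q=0$ on all but $4\sigma$ of the weight. Split each $K$-tuple into its $L$ tuples of length $k$. The resulting pattern distributions are within $5\sigma$ of $\mu$, or of a mixture of the $\pi_q$, respectively. Approximating the weights by polynomially many repetitions costs at most a further $\sigma$. ∎
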